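# When Is an Unadjusted Gradient-based Text Sampler Faithful?

Claude

*Autonomous unpublished manuscript*

## Abstract

The $p$-NCG sampler of Du et al. (2023) resamples every word of a sequence from a single gradient. Without its Metropolis–Hastings step, it is known to approach its target as the step size vanishes, provided that the energy is quadratic. The energies of language models, however, are not quadratic. We give a necessary and sufficient condition for convergence that applies to every differentiable energy and every set of word embeddings. The bias is governed by the error of the trapezoid rule along minimum spanning trees of the vocabulary. We bound it non-asymptotically in KL divergence. For every finite-window model, the bound is attained up to constants after a small random tilt, uniformly in the sequence length. We also determine the mixing exponent of the sampler and its worst-case iteration complexity when the trapezoid errors vanish.

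## 1 Introduction

Controlled text generation can be posed as sampling from an energy-based model whose energy is differentiable in the word embeddings (Qin et al., 2022; Kumar et al., 2022). Discrete analogues of Langevin dynamics suit this problem, since one gradient is enough to propose a new word at every position (Zhang et al., 2022; Rhodes and Gutmann, 2022). Du et al. (2023) adapted them to text under the name $p$-NCG. They used a Metropolis–Hastings correction to make the sampler *faithful*, that is, to give it the target as its limiting distribution.

Their main theorem concerns the chain without the correction. If the target is log-quadratic, this chain is reversible, and its stationary distribution tends to the target as the step size $\alpha$ tends to zero. The proof writes down the stationary distribution explicitly.

For other energies, reversibility generally fails and that formula is lost. Zhang et al. (2022) treat nearly quadratic energies, with an error term whose constant depends on $\alpha$. Gissler et al. (2026) obtain a vanishing bias for specially chosen scores on a binary vocabulary, under weak dependence. Word embeddings add a difficulty that the binary case lacks: their distances differ, so the chain moves on many exponentially separated time scales. Which energies does the unadjusted chain sample correctly, and at what cost?

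In this work, we answer the first question for all differentiable energies and all vocabularies (Theorem 1). We then bound the error after any number of steps by a quantity computed from single-word substitutions (Theorem 2), and show that this quantity is the true order of the bias after a generic tilt (Theorem 4). Finally, we show that the mixing time is set by the *longest* edge of a minimum spanning tree of the vocabulary, where the lower bound of Du et al. (2023) involves the shortest (Theorem 5). Appendix A discusses earlier results and the origins of our techniques.

## 2 Background: Unadjusted Gradient-based Sampling

Let $\mathcal V\subset\mathbb R^r$ be a set of $V\ge2$ word embeddings, and let $\mathcal X=\mathcal V^N$. A differentiable energy $U:\mathbb R^{Nr}\to\mathbb R$ defines the target $\pi(x)\propto e^{-U(x)}$ on $\mathcal X$. The case $N=1$ covers an arbitrary finite subset of Euclidean space. We write $x^{iv}$ for $x$ with its $i$th word replaced by $v$.

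**The Sampler.** Fix $p\ge1$ and a step size $\alpha>0$, and put

$$\theta=e^{-1/(2\alpha)},\qquad \rho(u,v)=\|u-v\|_p^p,\qquad g_i(x,v)=\nabla_iU(x)^\top(v-x_i).$$

We call $\rho$ the *cost*. Unadjusted $p$-NCG is the Markov chain with kernel $q(y\mid x)=\prod_iq_i(x,y_i)$, where

$$q_i(x,v)=\frac{a_i(x,v)}{\sum_{u\in\mathcal V}a_i(x,u)},\qquad a_i(x,v)=\theta^{\rho(x_i,v)}e^{-g_i(x,v)/2}.\tag{1}$$

Note that $a_i(x,x_i)=1$. The kernel is positive, so it has a unique stationary distribution $\pi_\alpha$.

**Measuring Convergence.** We use the total variation distance $d_{\rm TV}$ and the divergence $\mathrm{KL}$, which satisfy Pinsker's inequality $2d_{\rm TV}^2\le\mathrm{KL}$. The mixing time $t_{\rm mix}(\varepsilon)$ is the first time at which a chain is within $\varepsilon$ of its own stationary distribution in $d_{\rm TV}$, from every initial state. For $F\ge0$, let $\mathrm{Ent}_\nu F=\mathbb E_\nu[F\log F]-\mathbb E_\nu F\log\mathbb E_\nu F$. We write $\nu_B$ for $\nu$ conditioned on a set $B$.

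## 3 The Geometry of the Vocabulary

### 3.1 Bottleneck Costs

When $\alpha$ is small, several cheap substitutions happen sooner than one expensive substitution. The relevant separation between two words is therefore the *bottleneck cost*

$$\hat\rho(u,v)=\min_{u=u_0,u_1,\dots,u_s=v}\ \max_j\rho(u_{j-1},u_j),$$

where the minimum is over paths in $\mathcal V$, and $\hat\rho(u,u)=0$. It satisfies $\hat\rho\le\rho$ and the ultrametric inequality $\hat\rho(u,v)\le\max\{\hat\rho(u,u'),\hat\rho(u',v)\}$.

Distinct words with $\hat\rho=\rho$ form a *tree pair*. These pairs are the edges of the minimum spanning trees of $\mathcal V$. Let

$$0=\ell_0<\ell_1<\dots<\ell_m,\qquad m\le V-1,$$

be the values of $\hat\rho$. We set $d=\ell_1$ and $D=\ell_m$, the costs of the shortest and longest edges of a minimum spanning tree. We also set $h=\theta^d$.

A *$k$-cluster* is a class of the equivalence relation $\hat\rho(u,v)\le\ell_k$. A *$k$-box* is a product $B=B_1\times\dots\times B_N$ of $k$-clusters. Thus the $0$-boxes are single sequences, and the only $m$-box is $\mathcal X$. A substitution that leaves a $(k-1)$-cluster costs at least $\ell_k$.

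### 3.2 Defects

**Definition.** The *defect* of the substitution $x\to y=x^{iv}$ is the error of the trapezoid rule,

$$\omega_i(x,v)=U(y)-U(x)-\tfrac12\big(\nabla_iU(x)+\nabla_iU(y)\big)^\top(v-x_i).$$

The defect changes sign when the substitution is reversed. By (1), it measures the failure of detailed balance:

$$\pi(y)\,a_i(y,x_i)=e^{-\omega_i(x,v)}\,\pi(x)\,a_i(x,v).\tag{2}$$

A defect matters less if the chain has a cheaper route between the same two words. We therefore discount it, and define

$$\delta_i=\max_{x,\;v\ne x_i}|\omega_i(x,v)|\,\theta^{\rho(x_i,v)-\hat\rho(x_i,v)},\qquad \Delta_\alpha=Nh^2+\sum_{i=1}^N\delta_i^2.\tag{3}$$

For fixed $U$ and $N$, we have $\Delta_\alpha=\Theta(\theta^{2\gamma})$ as $\alpha\to0$, where

$$\gamma=\min\Big(\{d\}\cup\{\rho(x_i,v)-\hat\rho(x_i,v):\omega_i(x,v)\ne0\}\Big).$$

In particular, $\gamma>0$ exactly when the defects vanish on tree pairs.

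All defects vanish if $U$ has degree at most two in each word separately, whatever the order of its interactions. With binary or one-hot embeddings, every positive distribution has such an energy, namely its multi-affine extension.

**Example 1 (Two Cubic Energies).** Take $\mathcal V=\{0,1,3\}$, $p=2$ and $\beta\neq0$. The tree pairs are $\{0,1\}$ and $\{1,3\}$, so $d=1$ and $D=4$.

1. For $U(x)=\beta\sum_ix_i^3$, the defect is $-\frac\beta2(v-x_i)^3$, so $\gamma=0$.
2. For the trigram energy $U(x)=\beta\sum_ix_ix_{i+1}x_{i+2}$ with $N\ge3$, all defects vanish, so $\gamma=1$.

The second chain is not reversible. Indeed, the calculation behind (2) also applies to moves of several words, so reversibility would force the trapezoid errors to sum to zero around every cycle. The move $00\cdots0\to1110\cdots0$ has error $-\beta/2$, while returning one word at a time has error zero.

## 4 Properties of Unadjusted $p$-NCG

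**Convergence Analysis.** For $1\le k\le m$, define the *current* out of a $(k-1)$-box $B$ by

$$\mathrm{cur}_k(B)=\sum_{x\in B}\sum_{i}\sum_{\substack{v\notin B_i\\ \rho(x_i,v)=\ell_k}}\pi(x)\,e^{-g_i(x,v)/2}\big(1-e^{-\omega_i(x,v)}\big).$$

It does not depend on $\alpha$, and it involves only tree pairs.

**Theorem 1.** *Let $U$ be any differentiable energy. Then $\pi_\alpha\to\pi$ as $\alpha\to0$ if and only if $\mathrm{cur}_k(B)=0$ for every $k$ and every $(k-1)$-box $B$. In particular, convergence holds whenever the defects vanish on tree pairs.*

*Proof Idea.* The stationary flow out of a box equals the flow into it. The leading order of this identity determines the limit one level at a time, through a maximum principle. The proof is in Appendix B. ∎

Quadratic energies have no defects, so Theorem 1 contains the convergence result of Du et al. (2023). In Example 1, the trigram chain converges to its target. The first chain does not, because the current out of $\{00\cdots0\}$ is nonzero.

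**Non-asymptotic Analysis.** To track the dependence on $N$, we introduce three constants $G,L,K$.

- **(A1)** *Single substitutions have bounded effect.* For all $x,i,v$, we have $|g_i(x,v)|\le G$ and $|U(x^{iv})-U(x)|\le G$.
- **(A2)** *Influences are bounded.* The matrix with $J_{ii}=0$ and $J_{ij}=\max_{x,u,v}|g_i(x^{ju},v)-g_i(x,v)|$ for $j\neq i$ has spectral norm at most $L$.
- **(A3)** *A log-Sobolev inequality holds on boxes.* For every box $B$ of every level and every $\varphi:B\to\mathbb R$,
$$\mathrm{Ent}_{\pi_B}\varphi^2\le K\sum_{x\in B}\pi_B(x)\sum_i\sum_{v\in B_i}\big(\varphi(x^{iv})-\varphi(x)\big)^2.$$

None of these constants needs to be small, and none involves $\alpha$.

**Theorem 2.** *Assume (A1)–(A3). There are $c,C>0$, depending only on $V,G,L,K$, such that for every $\alpha>0$ and every initial law $\mu_0$, the law $\mu_n$ after $n$ steps satisfies*

$$\mathrm{KL}(\mu_n\|\pi)\le C\exp(-c\,n\,\theta^D)\,\mathrm{KL}(\mu_0\|\pi)+C\Delta_\alpha.$$

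*In particular, $\mathrm{KL}(\pi_\alpha\|\pi)\le C\Delta_\alpha$.*

*Proof Idea.* Dividing a one-step error by the overall contraction rate would lose a factor $\theta^{d-D}$, which is unbounded when $D>d$. We instead split the divergence over the levels of the hierarchy. At level $k$, both the error and the dissipation carry the factor $\theta^{\ell_k}$, which then cancels. The proof is in Appendix C. ∎

We say that $U$ has *window* $w\ge1$ if it is a sum of differentiable terms, each depending on at most $w+1$ consecutive positions. Neural $n$-gram models with local constraints have this form.

**Proposition 3.** *If $U$ has window $w$ and satisfies (A1), then (A2) and (A3) hold with constants depending only on $V,G,w$.*

*Proof Idea.* On any box, blocks of $w$ words form a Markov chain whose transition probabilities are bounded below. The proof is in Appendix D. ∎

Theorem 2 therefore applies to finite-window models at every temperature, uniformly in $N$. Since every energy has window $N$, it also applies to all energies if the constants may depend on $U$ and $N$.

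**Sharpness.** Symmetry can cancel the bias. For instance, $\pi_\alpha=\pi$ when $U$ is constant on $\{-1,1\}^N$. To exclude such coincidences, we consider *tilts*

$$U^\sigma(x)=U(x)+\sum_i\big(x_i^\top A_ix_i+b_i^\top x_i\big),$$

where $\sigma$ lists the free entries of the symmetric matrices $A_i$ and the vectors $b_i$. A superscript $\sigma$ marks objects built from $U^\sigma$. Tilting leaves the defects unchanged, and hence also $\gamma$ and $\Delta_\alpha$.

**Theorem 4.** *(a) Fix any differentiable $U$ and any $N$. As $\alpha\to0$,*

$$d_{\rm TV}(\pi^\sigma_\alpha,\pi^\sigma)=O\big(e^{-\gamma/(2\alpha)}\big)$$

*for every $\sigma$, including $\sigma=0$. For Lebesgue-almost every $\sigma$, the distance is $\Theta(e^{-\gamma/(2\alpha)})$.*

*(b) Let $U$ have window $w$ and satisfy (A1). Draw the entries of $\sigma$ independently and uniformly from $[-\tau,\tau]$, where $\tau>0$. There are $c,C,\alpha_0>0$, depending only on $\mathcal V,p,G,w,\tau$, such that for all $N$ and all $\alpha\le\alpha_0$,*

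$$c\,\Delta_\alpha\le\mathbb E_\sigma\,\mathrm{KL}(\pi_\alpha^\sigma\|\pi^\sigma)\le C\,\Delta_\alpha.$$

*Proof Idea.* Stationarity supplies local functions with mean zero under $\pi^\sigma_\alpha$. To leading order, their means under $\pi^\sigma$ are proportional to sums of exponentials in $\sigma$, and distinct exponentials cannot cancel identically. The proof is in Appendix E. ∎

Part (a) is a dichotomy. If the defects vanish on tree pairs, every tilt is sampled correctly in the limit. Otherwise, almost every tilt has a bias that stays bounded away from zero. Thus the energies with $\gamma>0$ form the largest tilt-invariant class on which the convergence conclusion of Du et al. (2023) holds.

**Mixing-time Analysis.** For log-quadratic targets, Du et al. (2023) prove a mixing-time lower bound of order $e^{d/(2\alpha)}$. The correct exponent is $D$.

**Theorem 5.** *(a) Assume (A1), let $T=e^{D/(2\alpha)}/(2Ve^{G/2})$, and let $0<\varepsilon<1/2$. With or without the Metropolis–Hastings correction, $t_{\rm mix}(\varepsilon)\ge(1-2\varepsilon)T$. If the chain is reversible, then also $t_{\rm mix}(\varepsilon)\ge(T-1)\log\frac1{2\varepsilon}$. If $\gamma>0$ and $U,N,\varepsilon$ are fixed, the unadjusted chain has $t_{\rm mix}(\varepsilon)=\Theta(e^{D/(2\alpha)})$ as $\alpha\to0$.*

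*(b) Assume (A1)–(A3) and that all defects vanish. For $0<\varepsilon\le1/2$, a suitable step size gives $\mathrm{KL}(\mu_n\|\pi)\le\varepsilon^2$ from every initial state after*

$$n=O\Big(\big(\sqrt N/\varepsilon\big)^{D/d}\log(N/\varepsilon)\Big)$$

*steps, with a constant depending only on $V,G,L,K,D/d$. Conversely, for every $\mathcal V$ and $p$, there is a vector $b$ such that $U(x)=\sum_ib^\top x_i$ requires this order of steps, for all $N$, all sufficiently small $\varepsilon$, and every choice of $\alpha$.*

*Proof Idea.* Small bias requires $h\lesssim\varepsilon/\sqrt N$, and crossing the widest gap in the vocabulary takes about $h^{-D/d}$ steps. The proof is in Appendix F. ∎

## 5 Conclusions and Future Work

We characterized the energies for which unadjusted $p$-NCG is asymptotically faithful, and gave matching upper and lower bounds on its bias. For a neural energy, there is no reason to expect the defects on tree pairs to vanish. When they do not, Theorem 4 shows that a smaller step size generically cannot replace the Metropolis–Hastings correction.

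Our bounds are sharp in the sequence length and the step size for a fixed vocabulary. The proof of Theorem 2 loses a factor at every level of the hierarchy, so its constants are not useful numerically for a large vocabulary. We leave open whether they can be made polynomial in $V$, and whether (A1)–(A3) hold uniformly in $N$ for models with unrestricted attention.

## A Related Works

**Unadjusted Discrete Samplers.** The reversibility argument for log-quadratic targets descends from Zanella (2020). Zhang et al. (2022, Theorem 5.1) used it to prove a bias of order $e^{-1/(2\alpha)}$ on integer grids, with the partition function as a prefactor. Their Theorem 5.2 allows nearly linear gradients, and they note that a poor continuous extension can make the gradient uninformative. Li and Zhang (2026) analyze an unadjusted variant with an intermediate continuous step, again for log-quadratic targets.

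On the hypercube, Gissler et al. (2026), building on Bach and Saremi (2025), identify the continuous-time limit of the chain and choose scores that make it reversible for $\pi$. This is the binary case of our zero-defect condition. They obtain a Hamming–Wasserstein bias of $O(Nh)$ under a Dobrushin-type condition and $Nh\le1$. The scale $Nh^2$ goes back to Dai Pra et al. (2012) for binary pair interactions under Dobrushin's condition; see also Procacci et al. (2016). These binary settings have a single level, $m=1$.

**Entropy Methods and Multiple Time Scales.** Our clusters are those of single-linkage clustering (Gower and Ross, 1969). Level-by-level analysis of a perturbed chain is classical (Freidlin and Wentzell, 2012; Betz and Le Roux, 2014), and Theorem 1 follows that approach.

In Theorem 2, interpolating a step is adapted from Vempala and Wibisono (2019), and absorbing discretization error into the dissipation from Chewi et al. (2022). Controlling coarse-grained rates by a conditional entropy is a two-scale technique (Grunewald et al., 2009; Legoll and Lelièvre, 2010; Hilder and Sharma, 2022). We apply it across the whole hierarchy, uniformly in $N$ and $\alpha$. Lemma 7 is the Herbst argument combined with the duality of Bobkov and Götze (1999). Proposition 3 is a version of the known one-dimensional log-Sobolev inequality (Zegarliński, 1990). We prove it by the martingale method (Lu and Yau, 1993) to make its uniformity over boxes explicit.

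## B Proof of Theorem 1

Let $\nu$ be a subsequential limit of $\pi_\alpha$ as $\alpha\to0$. Fix $k$. For distinct $(k-1)$-boxes $B,B'$, let $F_\nu(B,B')$ be the sum of $\nu(x)e^{-g_i(x,v)/2}$ over all substitutions $x\to x^{iv}$ of cost $\ell_k$ that lead from $B$ to $B'$.

Stationarity gives

$$\sum_{x\in B,\;y\notin B}\big[\pi_\alpha(x)q(y\mid x)-\pi_\alpha(y)q(x\mid y)\big]=0.$$

Every pair in this sum has total cost $\sum_i\rho(x_i,y_i)\ge\ell_k$, and equality requires that only one position changes. The denominators in (1) tend to $1$. Dividing by $\theta^{\ell_k}$ and passing to the limit, we get

$$\sum_{B'\ne B}\big[F_\nu(B,B')-F_\nu(B',B)\big]=0.\tag{4}$$

By (2), the left side equals $\mathrm{cur}_k(B)$ when $\nu=\pi$. This proves necessity.

Now suppose that all currents vanish, and let $f=\nu/\pi$. We show by induction that $f$ is constant on each $k$-box. This is trivial for $k=0$. If it holds for $k-1$, then $F_\nu(B,B')=f(B)F_\pi(B,B')$. Combining (4) with $\mathrm{cur}_k(B)=0$ gives

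$$\sum_{B'\ne B}F_\pi(B',B)\big(f(B)-f(B')\big)=0.\tag{5}$$

Substitutions of cost $\ell_k$ stay inside a $k$-box. They also connect all the $(k-1)$-boxes inside it. Indeed, two words of a $k$-cluster are joined by steps of cost at most $\ell_k$, and any such step that changes the $(k-1)$-cluster costs exactly $\ell_k$.

Within a $k$-box, choose $B$ maximizing $f$. By (5), its neighbors have the same value, so by connectivity $f$ is constant on that $k$-box. At $k=m$ we obtain $\nu=\pi$. Compactness of the simplex now gives $\pi_\alpha\to\pi$. ∎

## C Proof of Theorem 2

In this appendix, $c$ and $C$ depend only on $V,G,L,K$ and may change from line to line. Sums over $x,i,v$ have $v\ne x_i$, and we write $\partial_{iv}\varphi(x)=\varphi(x^{iv})-\varphi(x)$.

By (A1), $\pi(x)\ge(Ve^G)^{-N}$. Hence every law $\mu$ satisfies

$$\mathrm{KL}(\mu\|\pi)\le N\log(Ve^G).\tag{6}$$

Since $\Delta_\alpha\ge Nh^2$, the theorem is immediate when $h$ exceeds a fixed positive constant. We may therefore assume that $h$ is sufficiently small. In particular,

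$$s_i(x):=1-q_i(x,x_i)\le Ve^{G/2}h\le\tfrac12.$$

### C.1 Two Inequalities

Define

$$\tilde a_i(x,v)=a_i(x,v)e^{-\omega_i(x,v)/2},\qquad \mathcal E(\varphi)=\sum_{x,i,v}\pi(x)\,\theta^{\hat\rho(x_i,v)}\big(\partial_{iv}\varphi(x)\big)^2.$$

By (2), the rates $\tilde a_i$ satisfy detailed balance for $\pi$. Since $|\omega_i|\le2G$,

$$\tilde a_i(x,v)\ge c\,\theta^{\rho(x_i,v)},\qquad |a_i(x,v)-\tilde a_i(x,v)|\le C\,\theta^{\hat\rho(x_i,v)}\delta_i.\tag{7}$$

**Lemma 6.** *For every $\varphi:\mathcal X\to\mathbb R$,*

$$2\sum_{x,i,v}\pi(x)\,\tilde a_i(x,v)\,\varphi(x)\,\partial_{iv}\varphi(x)\le-c\,\mathcal E(\varphi).$$

*Proof.* By detailed balance, the left side is $-\sum_{x,i,v}\pi(x)\tilde a_i(x,v)(\partial_{iv}\varphi(x))^2$. For each term of $\mathcal E$, join $x_i$ to $v$ by a simple path whose steps cost at most $\hat\rho(x_i,v)$. By (A1) and (7), each step $u\to u'$ satisfies

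$$\pi(x^{iu})\,\tilde a_i(x^{iu},u')\ge c\,\pi(x)\,\theta^{\hat\rho(x_i,v)}.$$

Apply Cauchy–Schwarz along the path and sum. Each path has fewer than $V$ steps, and each substitution is used by at most $V^2$ paths. ∎

**Lemma 7.** *Let $B$ be a box, and let $F_1,\dots,F_N:B\to\mathbb R$. Suppose that changing position $j$ within $B$ changes $F_i$ by at most $M_{ij}$. Then every law $\nu$ on $B$ satisfies*

$$\sum_i\big(\mathbb E_\nu F_i-\mathbb E_{\pi_B}F_i\big)^2\le C\,\|M\|^2\,\mathrm{KL}(\nu\|\pi_B).$$

*Proof.* We may assume $M\ne0$. Put $z_i=\mathbb E_\nu F_i-\mathbb E_{\pi_B}F_i$ and $F=\sum_iz_i(F_i-\mathbb E_{\pi_B}F_i)$. Changing position $j$ changes $F$ by at most $\sum_i|z_i|M_{ij}$. The squares of these bounds sum to at most $\|M\|^2\|z\|_2^2$.

For $s>0$, apply (A3) to $e^{sF/2}$. Using $(e^{a/2}-e^{b/2})^2\le\frac14(a-b)^2(e^a+e^b)$ and $\pi(x)\le e^G\pi(x^{ju})$, we get

$$\frac{d}{ds}\Big(\frac1s\log\mathbb E_{\pi_B}e^{sF}\Big)=\frac{\mathrm{Ent}_{\pi_B}e^{sF}}{s^2\,\mathbb E_{\pi_B}e^{sF}}\le C\|M\|^2\|z\|_2^2.$$

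Integrating from $0$ and using the variational inequality for KL gives

$$s\|z\|_2^2=s\,\mathbb E_\nu F\le\mathrm{KL}(\nu\|\pi_B)+Cs^2\|M\|^2\|z\|_2^2.$$

Choose $s=1/(2C\|M\|^2)$. ∎

### C.2 Interpolating a Parallel Step

Let $t=n+t'$ with $t'\in[0,1]$. Draw $X\sim\mu_n$. Given $X$, form $Y$ by treating the positions independently: with probability $t'$, draw $Y_i$ from $q_i(X,\cdot)$, and otherwise keep $Y_i=X_i$. Let $\mu_t$ be the law of $Y$.

This path of laws is continuous and agrees with the chain at integer times. Between integers, it is polynomial in $t$ and strictly positive.

**Lemma 8.** *At each noninteger $t$, there are rates $\lambda_i(x,v)\ge0$ and functions $e_i\ge0$ such that, for every fixed $\varphi$,*

$$\frac d{dt}\mathbb E_{\mu_t}\varphi=\sum_{x,i,v}\mu_t(x)\,\lambda_i(x,v)\,\partial_{iv}\varphi(x),\tag{8}$$

*and*

$$|\lambda_i(x,v)-a_i(x,v)|\le\theta^{\rho(x_i,v)}e_i(x),\qquad \mathbb E_{\mu_t}\sum_ie_i^2\le CNh^2+C\,\mathcal E\big(\sqrt{\mu_t/\pi}\big).\tag{9}$$

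*Proof.* Differentiating the conditional product law gives

$$\frac d{dt}\mathbb E[\varphi(Y)\mid X]=\sum_i\sum_{v\ne X_i}q_i(X,v)\,\mathbb E\big[\varphi(Y^{iv})-\varphi(Y^{iX_i})\mid X\big].$$

Given $X$, the difference inside the expectation is independent of $Y_i$, and the event $Y_i=X_i$ has probability $1-t's_i(X)$. Thus (8) holds with

$$\lambda_i(y,v)=\mathbb E\left[\frac{\mathbf 1\{Y_i=X_i\}\,q_i(X,v)}{1-t's_i(X)}\;\middle|\;Y=y\right].$$

Let $\xi_j=\mathbf 1\{Y_j\ne X_j\}$. If $\xi_i=0$, the fraction equals $a_i(X,v)(1+O(h))$, and $|g_i(X,v)-g_i(Y,v)|\le(J\xi)_i$. If $\xi_i=1$, the fraction is zero. In both cases, it differs from $a_i(Y,v)$ by at most

$$C\,\theta^{\rho(Y_i,v)}\big(h+\xi_i+(J\xi)_i\big).$$

The first part of (9) therefore holds with $e_i=C(h+\bar\xi_i+(J\bar\xi)_i)$, where $\bar\xi(y)=\mathbb E[\xi\mid Y=y]$. By (A2),

$$\sum_ie_i^2\le CNh^2+C\sum_j\bar\xi_j^2.$$

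It remains to bound $\bar\xi_j$. Fix $u\ne y_j$. Given $X$ with $X_j=u$, position $j$ moves to $y_j$ with probability at most $C\theta^{\rho(u,y_j)}$, and stays at $u$ with probability at least $1/2$. By conditional independence,

$$\mathbb P(X_j=u,\,Y=y)\le C\theta^{\rho(u,y_j)}\,\mathbb P(X_j=u,\,Y=y^{ju})\le C\theta^{\rho(u,y_j)}\mu_t(y^{ju}).$$

Set $\varphi_0=\sqrt{\mu_t/\pi}$. Summing over $u$, dividing by $\mu_t(y)$ and using (A1), we obtain

$$\bar\xi_j(y)\le C\sum_{u\ne y_j}\theta^{\rho(u,y_j)}\frac{\varphi_0(y^{ju})^2}{\varphi_0(y)^2}\le Ch+C\sum_{u\ne y_j}\theta^{\hat\rho(u,y_j)}\frac{(\partial_{ju}\varphi_0(y))^2}{\varphi_0(y)^2}.$$

If $0\le z\le1$ and $z\le a+b$ with $a,b\ge0$, then $z^2\le az+b$, and hence $z^2\le a^2+2b$. Apply this to the last display, multiply by $\mu_t(y)=\pi(y)\varphi_0(y)^2$, and sum over $y$ and $j$. This proves the second part of (9). ∎

### C.3 One Level of the Hierarchy

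Write $\mu=\mu_t$ and $\eta_k=\theta^{\ell_k}$. Let $\varphi_k$ be the function equal to $\sqrt{\mu(B)/\pi(B)}$ on each $k$-box $B$. Define

$$H_k=\mathrm{Ent}_\pi\varphi_k^2\quad(0\le k\le m),\qquad I_k=\mathcal E(\varphi_{k-1})/\eta_k\quad(1\le k\le m).$$

Then $\mathrm{KL}(\mu\|\pi)=H_0\ge H_1\ge\dots\ge H_m=0$. Substitutions within a $k$-box have $\theta^{\hat\rho}\ge\eta_k$, so (A3) gives

$$H_{k-1}-H_k=\sum_{k\text{-boxes }B}\pi(B)\,\mathrm{Ent}_{\pi_B}\varphi_{k-1}^2\le KI_k.\tag{10}$$

**Lemma 9.** *There are $c_0,C_0>0$, depending only on $V,G,L,K$, such that at noninteger times and for $1\le k\le m$,*

$$\dot H_{k-1}/\eta_k\le-c_0I_k+C_0\sum_{j<k}I_j+C_0\Delta_\alpha.$$

*Proof.* Put $\varphi=\varphi_{k-1}$. Sums over $B,i,v$ below range over $(k-1)$-boxes $B$ and words $v\notin B_i$. Both $\varphi$ and $\partial_{iv}\varphi$ are constant on $B$. By the ultrametric inequality, so is $\hat\rho(x_i,v)$. We denote its value by $\hat\rho(B_i,v)$, which is at least $\ell_k$.

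Since $\dot H_{k-1}=\sum_x\dot\mu(x)\log\varphi(x)^2$, equation (8) and the inequality $\log z^2\le2(z-1)$ give

$$\dot H_{k-1}\le2\sum_{B,i,v}\pi(B)\,\mathbb E_{\mu_B}[\lambda_i(\cdot,v)]\,\varphi(B)\,\partial_{iv}\varphi(B).$$

Define $R$ by

$$\mathbb E_{\mu_B}\lambda_i(\cdot,v)=\mathbb E_{\pi_B}\tilde a_i(\cdot,v)+\theta^{\hat\rho(B_i,v)}R(B,i,v).$$

By Lemma 6, the first term contributes at most $-c\,\mathcal E(\varphi)$. By Young's inequality, the second contributes at most $\frac c2\mathcal E(\varphi)+C\eta_k\sum\mu(B)R^2$. Therefore

$$\dot H_{k-1}/\eta_k\le-cI_k+C\sum_{B,i,v}\mu(B)\,R(B,i,v)^2.\tag{11}$$

Suppressing the argument $v$, split $R=R_1+R_2+R_3$ according to

$$\theta^{\hat\rho(B_i,v)}R=\mathbb E_{\mu_B}[\lambda_i-a_i]+\big(\mathbb E_{\mu_B}a_i-\mathbb E_{\pi_B}a_i\big)+\mathbb E_{\pi_B}[a_i-\tilde a_i].$$

For the first term, $|R_1|\le\mathbb E_{\mu_B}e_i$. Jensen's inequality, (9), and the identity $\mathcal E(\varphi_0)=hI_1$ give

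$$\sum_{B,i,v}\mu(B)R_1^2\le CNh^2+ChI_1.$$

For the second term, fix $B$ and $v$. Let $F_i=\theta^{-\hat\rho(B_i,v)}a_i(\cdot,v)$ if $v\notin B_i$, and $F_i=0$ otherwise. These functions are bounded by $e^{G/2}$, and changing position $j\ne i$ changes $F_i$ by at most $CJ_{ij}$. Lemma 7 applies with $M=C(\mathrm{Id}+J)$, so

$$\begin{aligned}
\sum_{B,i,v}\mu(B)R_2^2&\le C\sum_B\mu(B)\,\mathrm{KL}(\mu_B\|\pi_B)&&\text{(Lemma 7)}\\
&=C(H_0-H_{k-1})&&\text{(chain rule)}\\
&\le C\sum_{j<k}I_j.&&\text{(by (10))}
\end{aligned}$$

For the third term, (7) gives $\sum_{B,i,v}\mu(B)R_3^2\le C\sum_i\delta_i^2$.

Insert these three bounds into (11). If $k=1$, the term $ChI_1$ is absorbed by $-cI_1$, because $h$ is small. If $k\ge2$, it is absorbed by $C\sum_{j<k}I_j$. ∎

### C.4 Combining the Levels

Let $\kappa=\min\{1/2,\,c_0/(4C_0)\}$, and define

$$\Psi_k=\sum_{j=1}^k\kappa^{j-1}\frac{\eta_k}{\eta_j}H_{j-1}\quad(1\le k\le m),\qquad\Psi_{m+1}=0.$$

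Since $\eta_k\le\eta_j$ for $j\le k$,

$$\kappa^{k-1}H_{k-1}\le\Psi_k\le2H_0.\tag{12}$$

Sum Lemma 9 over the levels $j\le k$ with weights $\kappa^{j-1}$. The coefficient of $I_j$ is at most $\kappa^{j-1}(-c_0+2C_0\kappa)\le-c_0\kappa^{j-1}/2$. Using (10), then (12), and recalling that $m<V$, we find a constant $c_1>0$ with

$$\dot\Psi_k/\eta_k\le-c(H_0-H_k)+C\Delta_\alpha\le-c_1\Psi_k+C\Psi_{k+1}+C\Delta_\alpha.$$

Each $\Psi_k$ is continuous, and is continuously differentiable away from the integers. Grönwall's inequality therefore gives

$$\Psi_k(t)\le2e^{-c_1\eta_kt}H_0(0)+C\eta_k\int_0^te^{-c_1\eta_k(t-s)}\big(\Psi_{k+1}(s)+\Delta_\alpha\big)\,ds.$$

Because $c_1\eta_k-c_1\eta_m/2\ge c_1\eta_k/2$, downward induction from $\Psi_{m+1}=0$ yields

$$\Psi_k(t)\le Ce^{-c_1\eta_mt/2}H_0(0)+C\Delta_\alpha$$

for every $k$. Finally, $\Psi_1=H_0$ and $\eta_m=\theta^D$, so taking $t=n$ proves the bound. Letting $n\to\infty$ gives the statement about $\pi_\alpha$. ∎

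## D Proof of Proposition 3

We have $J_{ij}\le2G$, and $J_{ij}=0$ if $|i-j|>w$. All row and column sums are thus at most $4Gw$, which proves (A2).

For (A3), fix a box $B$ and put $\nu=\pi_B$. Replacing $\varphi$ by $|\varphi|$, we may assume $\varphi\ge0$. Cut the sequence into consecutive blocks $z_1,z_2,\dots$ of $w$ words, the last possibly shorter. Each term of $U$ meets at most two adjacent blocks, so the blocks form a Markov chain under $\nu$. By (A1), all its initial and transition probabilities are at least $\kappa=(Ve^G)^{-w}$.

**Decomposing the Entropy.** Let $\varphi_s=\mathbb E_\nu[\varphi^2\mid z_{\le s}]^{1/2}$. Let $o_s(z_{<s})$ be the difference between its largest and smallest values as $z_s$ varies. Given $z_{<s}$, the variance of $\varphi_s^2$ is at most $4o_s^2\max\varphi_s^2$, and its mean is at least $\kappa\max\varphi_s^2$. The chain rule and the bound $\mathrm{Ent}\,F\le\mathrm{Var}(F)/\mathbb EF$ give

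$$\mathrm{Ent}_\nu\varphi^2=\sum_s\mathbb E_\nu\,\mathrm{Ent}(\varphi_s^2\mid z_{<s})\le\frac4\kappa\sum_s\mathbb E_\nu o_s^2.\tag{13}$$

**Coupling Two Continuations.** Fix $z_{<s}$ and two values of $z_s$ attaining $o_s$. Continue the two prefixes to full sequences $X,X'$ using the block chain. Run the continuations independently until they agree at some block $t\ge s$, and together afterwards.

Whatever the next block of $X'$ is, $X$ matches it with probability at least $\kappa$. Hence, for $t\ge s$,

$$\mathbb P(X_t\ne X'_t\mid X'_{\le t})\le(1-\kappa)^{t-s}.$$

Given both histories up to $t$, the suffix $X_{>t}$ follows the chain started at $X_t$. Its law is pointwise at most $\kappa^{-1}$ times that of the chain started at $X'_t$. Thus the hybrid $Y^t=(X'_{\le t},X_{>t})$ satisfies

$$\mathbb P(Y^t=y,\;X_t\ne X'_t)\le\kappa^{-2}(1-\kappa)^{t-s}\,\nu(y\mid z_{<s}),$$

where the second factor $\kappa^{-1}$ removes the conditioning on $X'_s$.

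Let $\Gamma_t(y)$ be the largest squared change in $\varphi(y)$ caused by resetting block $t$ within $B$. The hybrids run from $Y^{s-1}=X$ to $X'$. Moreover, $Y^{t-1}$ and $Y^t$ can differ only in block $t$, and only if $X_t\ne X'_t$. The triangle inequality in $L^2$ gives

$$o_s\le\|\varphi(X)-\varphi(X')\|_{L^2}\le\kappa^{-1}\sum_{t\ge s}(1-\kappa)^{(t-s)/2}\,\mathbb E_\nu[\Gamma_t\mid z_{<s}]^{1/2}.$$

By Cauchy–Schwarz, $\sum_s\mathbb E_\nu o_s^2\le C\sum_t\mathbb E_\nu\Gamma_t$.

A block can be reset in at most $V^w$ ways. Each reset takes at most $w$ substitutions, along which $\nu$ changes by a factor of at most $e^{Gw}$. Therefore

$$\mathbb E_\nu\Gamma_t\le C\sum_{i\in\text{block }t}\ \sum_{v\in B_i}\mathbb E_\nu(\partial_{iv}\varphi)^2.$$

Together with (13), this proves (A3) with a constant depending only on $V,G,w$. ∎

## E Proof of Theorem 4

Tilting preserves the window. It changes the constant in (A1) by an amount controlled by $\mathcal V$ and $\|\sigma\|_\infty$. Both upper bounds therefore follow from Theorem 2, Proposition 3 and Pinsker's inequality, taking $w=N$ in part (a).

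We turn to the lower bounds. In part (a), we again take $w=N$, and constants may depend on $U,N,\sigma$. In part (b), constants have the dependence stated in the theorem.

### E.1 Dependence on the Tilt

For $u,v\in\mathbb R^r$, put

$$\langle u,v\rangle_i=u^\top A_iv+\tfrac12b_i^\top(u+v).$$

As a linear functional of $(A_i,b_i)$, this determines the unordered pair $\{u,v\}$. Indeed, it determines $u+v$ and $uv^\top+vu^\top$, and hence $(u-v)(u-v)^\top$.

Fix a set $\Lambda$ of at most $2w+1$ positions, and freeze the tilt outside $\Lambda$. Let $\pi'$ be the target obtained by setting the tilt on $\Lambda$ to zero. Direct substitution gives

$$\pi^\sigma(x)=\zeta\,\pi'(x)\,e^{-\sum_{l\in\Lambda}\langle x_l,x_l\rangle_l},\qquad a_j^\sigma(x,u)=a_j(x,u)\,e^{\langle x_j,x_j\rangle_j-\langle x_j,u\rangle_j}.\tag{14}$$

The normalizing factor $\zeta=\zeta(\sigma)\ge c$ does not depend on $\alpha$. By (A1), every configuration on $\Lambda$ has $\pi'$-probability at least $c$.

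We use two facts about a finite sum $\sum_fz_fe^{f(\sigma)}$ over distinct linear functionals $f$. Both follow from the linear independence of these exponentials on any open set.

- **(F1)** If some $z_f\ne0$, the sum is a nonzero analytic function, so it is nonzero almost everywhere.
- **(F2)** Its mean square over a fixed cube is at least $c\max_fz_f^2$, where $c>0$ depends only on the cube and the set of functionals. This holds because the Gram matrix is positive definite.

Up to relabeling positions, the functionals below come from a finite set determined by $\mathcal V$ and $w$.

### E.2 A Test Function for the Defects

Fix a substitution $z\to z^{iv}$, and let $k$ satisfy $\hat\rho(z_i,v)=\ell_k$. Let $B$ be the $(k-1)$-box containing $z$. Define

$$\Lambda=\{j:|j-i|\le w\},\qquad S=\{x:x_j\in B_j\text{ for all }j\in\Lambda\},$$

$$\phi_i(x)=\theta^{-\ell_k}\big(q^\sigma(S\mid x)-\mathbf 1_S(x)\big).$$

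By stationarity, $\phi_i$ has mean zero under $\pi^\sigma_\alpha$. It depends only on positions within $2w$ of $i$. Entering or leaving $S$ requires a substitution in $\Lambda$ of cost at least $\ell_k$, so $|\phi_i|\le C$.

Transitions that change two or more positions of $\Lambda$ contribute $O(h)$ to $\phi_i$. The denominators in (1) are $1+O(h)$. Thus

$$\phi_i(x)=\theta^{-\ell_k}\sum_{j\in\Lambda}\sum_{u}a_j^\sigma(x,u)\,\partial_{ju}\mathbf 1_S(x)+O(h).$$

Average under $\pi^\sigma$, pair each substitution with its reverse using (2), and apply (14). This gives

$$\mathbb E_{\pi^\sigma}\phi_i=\zeta\,\Phi_\alpha(\sigma)+O(h),\tag{15}$$

where

$$\Phi_\alpha=\theta^{-\ell_k}\sum_{x\in S}\sum_{j\in\Lambda}\sum_{u\notin B_j}\pi'(x)\,a_j(x,u)\big(e^{-\omega_j(x,u)}-1\big)\,e^{-\sum_{l\in\Lambda}\langle x_l,(x^{ju})_l\rangle_l}.$$

The last exponent determines the pair $\{x_l,(x^{ju})_l\}$ for each $l\in\Lambda$. Since $x_j\in B_j$ and $u\notin B_j$, it determines $(x_\Lambda,j,u)$. Moreover, $a_i$ and $\omega_i$ depend on $x$ only through $x_\Lambda$. The coefficient belonging to $(z_\Lambda,i,v)$ therefore has absolute value

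$$\theta^{-\ell_k}\,\pi'(x_\Lambda=z_\Lambda)\,a_i(z,v)\,\big|e^{-\omega_i(z,v)}-1\big|\ \ge\ c\,|\omega_i(z,v)|\,\theta^{\rho(z_i,v)-\hat\rho(z_i,v)}.\tag{16}$$

### E.3 A Test Function for the Discretization Error

Fix words $u,u'$ with $\rho(u,u')=d$, take $\Lambda=\{i\}$, and define

$$\psi_i(x)=h^{-1}\big(q_i^\sigma(x,u)-\mathbf 1\{x_i=u\}\big).$$

This function also has mean zero under $\pi^\sigma_\alpha$. It is bounded by $C$ and depends only on positions within $w$ of $i$. For $v\ne x_i$,

$$q_i^\sigma(x,v)=a_i^\sigma(x,v)\Big(1-\sum_{v'\ne x_i}a_i^\sigma(x,v')\Big)+O(h^3).$$

Using (14), we obtain

$$\mathbb E_{\pi^\sigma}\psi_i=\zeta\,\Xi_\alpha(\sigma)+O(h^2),\tag{17}$$

where

$$\Xi_\alpha=\frac1h\sum_x\sum_{v\ne x_i}\big(\mathbf 1\{v=u\}-\mathbf 1\{x_i=u\}\big)\pi'(x)\,a_i(x,v)\Big[e^{-\langle x_i,v\rangle_i}-\sum_{v'\ne x_i}a_i(x,v')\,e^{-\langle x_i,\,v+v'-x_i\rangle_i}\Big].$$

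Consider the exponential belonging to the pair $\{u',2u-u'\}$, which does not contain $u$. The first term in the bracket cannot contribute to it, and neither can any term with $x_i=u$. All remaining terms are negative. They include those with $x_i=u'$ and $v=v'=u$, which do produce this pair. Hence

$$\text{the coefficient of }e^{-\langle u',\,2u-u'\rangle_i}\text{ in }\Xi_\alpha\text{ is at most }-ch.\tag{18}$$

### E.4 The Lower Bounds

**Part (a).** Suppose first that $\gamma<d$. Choose a substitution $z\to z^{iv}$ with nonzero defect that attains $\gamma$. Every nonzero term of $\Phi_\alpha$ carries a power of $\theta$ with exponent

$$\rho(x_j,u)-\ell_k\ge\rho(x_j,u)-\hat\rho(x_j,u)\ge\gamma.$$

Thus $\theta^{-\gamma}\Phi_\alpha$ converges to an exponential sum, which has a nonzero coefficient by (16). By (15) and (F1), $\theta^{-\gamma}\mathbb E_{\pi^\sigma}\phi_i$ has a nonzero limit for almost every $\sigma$. The claim follows from

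$$|\mathbb E_{\pi^\sigma}\phi_i|\le2\|\phi_i\|_\infty\,d_{\rm TV}(\pi_\alpha^\sigma,\pi^\sigma).$$

Now suppose that $\gamma=d$. In the part of $\Xi_\alpha$ coming from the first term in the bracket, a substitution with zero defect cancels its reverse, by (2). Every other substitution has $\rho\ge\hat\rho+d\ge2d$. Each product of two weights $a_i$ also has exponent at least $2d$.

Hence $h^{-1}\Xi_\alpha$ converges to an exponential sum, which has a nonzero coefficient by (18). Apply (F1) for each value of the frozen parameters, and then Fubini's theorem. Using (17), we conclude as before with $\psi_i$ in place of $\phi_i$.

**Part (b).** For each $i$, choose a substitution attaining $\delta_i$ in (3). This choice does not depend on $\sigma$. Apply (F2) to (15)–(18), and then average over the frozen parameters. For small $h$, this gives

$$\mathbb E_\sigma(\mathbb E_{\pi^\sigma}\phi_i)^2\ge c\,\delta_i^2-Ch^2,\qquad \mathbb E_\sigma(\mathbb E_{\pi^\sigma}\psi_i)^2\ge ch^2.$$

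Apply Lemma 7 to each of the families $(\phi_i)$ and $(\psi_i)$, with target $\pi^\sigma$, box $\mathcal X$, law $\nu=\pi^\sigma_\alpha$, and $M_{ij}=C\,\mathbf 1\{|i-j|\le2w\}$. Writing $Q=\mathbb E_\sigma\mathrm{KL}(\pi^\sigma_\alpha\|\pi^\sigma)$, we obtain

$$\sum_i\delta_i^2\le CQ+CNh^2,\qquad Nh^2\le CQ.$$

Therefore $\Delta_\alpha\le CQ$. ∎

## F Proof of Theorem 5

We use the following standard result.

**Theorem 10** (Levin and Peres, 2017, Theorem 12.5). *A finite, reversible, irreducible and aperiodic chain with absolute spectral gap $\mathrm{gap}_*$ satisfies*

$$t_{\rm mix}(\varepsilon)\ge\big(\mathrm{gap}_*^{-1}-1\big)\log\tfrac1{2\varepsilon}.$$

**Part (a).** Fix an $(m-1)$-cluster, and let $S$ be the set of sequences whose first word lies in it. Entering or leaving this cluster costs at least $D$. From any state, one step therefore changes membership in $S$ with probability at most $Ve^{G/2}\theta^D=1/(2T)$. Rejections can only lower this probability.

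After $n$ steps, chains started inside and outside $S$ are at total variation distance at least $1-n/T$. At the mixing time, that distance is at most $2\varepsilon$. This proves the first bound.

If the chain is reversible, let $\nu$ be its stationary law. Replace $S$ by its complement if necessary, so that $\nu(S)\le1/2$. The indicator of $S$ has Dirichlet form at most $\nu(S)/(2T)$ and variance at least $\nu(S)/2$. Hence $\mathrm{gap}_*\le1/T$, and Theorem 10 gives the second bound.

If $\gamma>0$, then $\Delta_\alpha\to0$. By Theorem 2, (6) and Pinsker's inequality, both $\pi_\alpha$ and the law after $O(\theta^{-D})$ steps are within $\varepsilon/2$ of $\pi$ for small $\alpha$. This gives the matching upper bound.

**Part (b).** Here $\Delta_\alpha=Nh^2$. Choose $\alpha$ so that $h=c\varepsilon/\sqrt N$ with $c$ sufficiently small. Since $\theta^{-D}=h^{-D/d}$, the upper bound follows from Theorem 2 and (6).

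For the converse, choose $b$ with $|b^\top(u-v)|\ge2\log V$ for all distinct words $u,v$. The positions evolve independently. The target at one position is $\nu(u)\propto e^{-b^\top u}$. By (2), the one-position kernel $P$ is reversible for $\nu_\alpha\propto\nu Z$, where

$$Z(u)=\sum_v\theta^{\rho(u,v)}e^{-b^\top(v-u)/2}.$$

At the word minimizing $b^\top u$, we have $Z\le1+h$. At the member of a closest pair with the larger value of $b^\top u$, we have $Z\ge1+Vh\ge1+2h$. Two values of $\nu_\alpha/\nu$ thus have ratio at least $1+h/2$, so one of them differs from $1$ by at least $h/5$. Consequently,

$$d_{\rm TV}(\nu_\alpha,\nu)\ge ch\qquad\text{for every }\alpha>0.\tag{19}$$

Suppose that $n$ steps achieve KL divergence at most $\varepsilon^2$ from every initial state, and put $\varepsilon'=\varepsilon/\sqrt N$. Starting from constant sequences, additivity of KL and Pinsker's inequality give $d_{\rm TV}(P^n(u,\cdot),\nu)\le\varepsilon'$ for every $u$. Averaging over $u\sim\nu_\alpha$ gives $d_{\rm TV}(\nu_\alpha,\nu)\le\varepsilon'$.

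By (19), $h\le C\varepsilon'$. By the triangle inequality, $n$ is at least the $2\varepsilon'$-mixing time of $P$. For sufficiently small $\varepsilon$, the reversible bound in part (a) now yields

$$n\ge\big(c\,(\varepsilon')^{-D/d}-1\big)\log\frac1{4\varepsilon'}\ \ge\ c'\Big(\frac{\sqrt N}{\varepsilon}\Big)^{D/d}\log\frac N\varepsilon.\qquad∎$$
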